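# Goodness-of-fit via minimum volume sets in growing dimension: a sharp threshold for normal hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polonik (1999) showed that a goodness-of-fit statistic built from minimum volume sets has the null limit of twice the Kolmogorov–Smirnov statistic, in fixed dimension and under a Donsker-type condition. We determine how far this extends when the dimension $d$ grows with the sample size $n$. For a simple normal hypothesis and a linearly parametrized class of ellipsoids, with $p$ parameters and containing the hypothetical contours, the limit holds if and only if $p^4/(nd)\to0$. This means $d^3=o(n)$ for balls and $d^7=o(n)$ for all ellipsoids. If $p^4/(nd)\to\infty$, the test rejects the true hypothesis with probability tending to one. We also give finite-sample error bounds and a weaker substitute for the Donsker condition. A predictive version of the statistic has the same limit whenever the hypothetical minimum volume sets are nested and consistently estimated. In the normal case it needs only $p=o(n)$.

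*AMS subject classifications.* 62G10, 62G20, 62G30, 62H15.

*Key words and phrases.* Empirical process theory, growing dimension, Kolmogorov–Smirnov test, minimum volume sets.

## 1. Introduction

A test of fit is most convenient when one table of critical values serves for all hypotheses. On the real line the quantile transformation provides such tables. Multivariate substitutes include the transformations of Khmaladze (1993, 2016) and the finite-sample bounds on data-dependent rectangles of Ho and Walther (2026). Polonik (1999) replaced quantiles by minimum volume sets and obtained a statistic whose null limit is the same in every fixed dimension. We ask how large the dimension may be, relative to the sample size, before this limit is lost.

Let $X_1,\dots,X_n$ be i.i.d. from $F$ on a space $\mathcal X$, with empirical measure $F_n$. The hypothesis is $F=G$, where $G$ has density $g$ with respect to a $\sigma$-finite measure $\nu$. On $\mathbf R^d$ we take Lebesgue measure. Write $d_G(C,C')=G(C\Delta C')$. A *minimum volume set* (MV-set) at level $t$ in a class $\mathcal C$ minimizes $\nu(C)$ over $C\in\mathcal C$ subject to $G(C)\ge t$. As in Polonik's limit theorem, we assume throughout:

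**(A)** There are MV-sets $\Gamma(t)\in\mathcal C$, $0<t<1$, of finite volume and increasing in $t$, with $G(\Gamma(t))=t$.

Put $\Gamma(0)=\emptyset$ and $\Gamma(1)=\mathcal X$, and let $C_n(\alpha)$ be the MV-sets of $F_n$. With $u_n(t)=(F_n-G)(\Gamma(t))$, define

$$S_n=\sup_{0\le\alpha\le1}|u_n(\alpha)|,\qquad T_n=\sup_{0\le\alpha\le1}\big[\,|u_n(\alpha)|+|(F_n-G)(C_n(\alpha))|\,\big].$$

Under the hypothesis, $S_n$ has the Kolmogorov–Smirnov distribution. Theorem 3.6 of Polonik (1999) concerns fixed $G$ and $\mathcal C$ and assumes that

(i) $\sup_\alpha d_G(C_n(\alpha),\Gamma(\alpha))\to0$ in probability;

(ii) the empirical process indexed by $\mathcal C$ is asymptotically equicontinuous.

It concludes that under $F=G$,

$$\sqrt n\,T_n\to2\|B\|\quad\text{in distribution},\tag{1}$$

where $\|B\|$ is the supremum norm of a standard Brownian bridge.

Here $G$, $\mathcal C$ and the dimension may depend on $n$. Our main result, Theorem 3.4, treats normal $G$ and linear classes of ellipsoids with $p$ parameters that contain the contours of $G$. It shows that (1) holds exactly when $p^4/(nd)\to0$, and it bounds the error for finite $n$.

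The exponents have a simple explanation. Moving a normal level set by $\rho$ in the distance $d_G$, at constant volume, loses probability of order $\sqrt d\,\rho^2$. Fitting $p$ parameters within that distance gains empirical mass of order $(p\rho/n)^{1/2}$. The balance is $(p/n)^{2/3}d^{-1/6}$, which has to be small against $n^{-1/2}$. The work lies in proving this in both directions, uniformly over the levels and without logarithmic loss.

The closest earlier results, apart from Polonik's theorem, concern fixed dimension. They are the limit theory of Einmahl and Mason (1992) and Polonik (1997) for the volumes of MV-sets, and the cube root asymptotics of Kim and Pollard (1990) and Davies (1992). Finite-sample guarantees for MV-sets were given by Scott and Nowak (2006) and Gao, Shan, Srinivas and Vijayaraghavan (2025). Their coverage tolerances are at least of order $(p/n)^{1/2}$, which is too coarse for (1). Mukherjee, Banerjee and Ritov (2021) study the related maximum score estimator in growing dimension. Our upper bounds use the localization method of Massart and Nédélec (2006), and local covering numbers in the spirit of Li and Long (2006). We know of no earlier error bound or dimension threshold for (1).

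Section 2 reduces the problem to a comparison between sets of equal volume. Section 3 contains the results for $T_n$, and Section 4 the predictive modification. Section 5 lists what remains open. All proofs are in Section 6.

## 2. Comparing sets of equal volume

All random quantities are assumed measurable. Unless stated otherwise, $F=G$, $n\ge3$, and $K,c$ are positive absolute constants that may change from line to line.

For $C\in\mathcal C$ let

$$\tau(C)=\sup\{t\in[0,1):\nu(\Gamma(t))\le\nu(C)\},\qquad C^*=\Gamma(\tau(C)).$$

By (A), $\tau(\Gamma(t))=t$ and $G(C)\le\tau(C)$. Define

$$D(C)=\tau(C)-G(C),\qquad \rho(C)=d_G(C,C^*),\qquad R(C)=(F_n-G)(C)-(F_n-G)(C^*).$$

Then $D\ge0$ and $F_n(C)-F_n(C^*)=R(C)-D(C)$.

Exact empirical MV-sets need not exist; for instance, ellipsoids degenerate at small levels. We therefore allow any $C_n(\alpha)\in\mathcal C$ with

$$F_n(C_n(\alpha))\ge\alpha,\qquad \tau(C_n(\alpha))\le\inf\{\tau(C):C\in\mathcal C,\ F_n(C)\ge\alpha\}+1/n.$$

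Exact MV-sets qualify, and our results hold for every such choice.

Several results use the following condition.

**(L)** $\Gamma(t)=\{g\ge\lambda_t\}$ for $0<t<1$, and under $G$ the variable $\log g(X)$ has a Lebesgue density bounded by $1/\kappa$.

The first lemma is a variant of the margin inequality of Polonik (1995).

**Lemma 2.1.** *Under (L), every $C\in\mathcal C$ satisfies*

$$D(C)\ge\tfrac1{32}\min\{\rho(C),\kappa\rho(C)^2\}.$$

*If $t=\tau(C)\in(0,1)$, then $\kappa$ may be replaced by any $\kappa_t$ such that $G\{\lambda_t\le g<\lambda_te^s\}\le s/\kappa_t$ for $0<s\le1$.*

The second lemma is deterministic. Put

$$\omega_n(h)=\sup_{|s-t|\le h}|u_n(s)-u_n(t)|,\qquad j_n=2/n+\omega_n(2/n).$$

**Lemma 2.2.** (a) *Let $0\le s<1$ and $W\ge0$, and suppose that $R(C_n(\alpha))-sD(C_n(\alpha))\le W$ for all $\alpha$. Put $w=(W+j_n)/(1-s)$. Then for all $\alpha$,*

$$D(C_n(\alpha))\le w,\qquad|\tau(C_n(\alpha))-\alpha|\le S_n+w,$$

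*and*

$$|T_n-2S_n|\le w+\omega_n(S_n+w).$$

(b) *If $R(C)-D(C)\ge r\ge0$ for some $C\in\mathcal C$, then*

$$T_n\ge2u_n(\tau(C))^++r-1/n-\omega_n(S_n+r).$$

## 3. Asymptotics of the test statistic

*A substitute for equicontinuity.* Let

$$W_n(s,\delta)=\sup\{R(C)-sD(C):C\in\mathcal C,\ \rho(C)\le\delta\}\ \ge0.$$

**Theorem 3.1.** (a) *Suppose that, for some fixed $s\in[0,1)$ and some sequence $\delta_n$,*

$$P\{\sup_\alpha\rho(C_n(\alpha))\le\delta_n\}\to1\quad\text{and}\quad\sqrt n\,W_n(s,\delta_n)\to0\ \text{in probability}.$$

*Then $\sqrt n(T_n-2S_n)\to0$ in probability, and (1) holds. For fixed $G$ and $\mathcal C$, these assumptions follow from (i) and (ii).*

(b) *Suppose that $\sup_{C\in\mathcal C}|(F_n-G)(C\Delta C^*)|\to0$ in probability and that (1) holds. Then $\sqrt n\,W_n(1,\delta_n)\to0$ in probability for every $\delta_n\to0$.*

Part (a) contains Polonik's theorem and replaces (ii) by a one-sided, penalized condition. Under the Glivenko–Cantelli assumption of part (b), its local version is necessary, up to the constant in the penalty.

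*Finite-sample bounds.* Write

$$\mathcal K_n=\sup_x|P\{\sqrt n\,T_n\le x\}-P\{2\|B\|\le x\}|.$$

**Theorem 3.2.** *If (L) holds and $\mathcal C$ has Vapnik–Červonenkis (VC) dimension at most $V$, where $V\ge1$, then*

$$\mathcal K_n\le K\left\{\Big(\frac{V^4\log^4n}{n\kappa^2}\Big)^{1/6}+\frac{V\log n}{\sqrt n}+\frac{(\log n)^{3/4}}{n^{1/4}}\right\}.$$

*Ellipsoids.* Let $d\ge2$ and let $\mathcal M$ be a linear space of symmetric $d\times d$ matrices. Denote by $\mathcal E(\mathcal M)$ the class of sets

$$\{x:(x-b)'M(x-b)\le r^2\},\qquad b\in\mathbf R^d,\quad r>0,\quad M\in\mathcal M\text{ positive definite}.$$

The number of free parameters is $p=d+\dim\mathcal M$. Balls, axis-parallel ellipsoids and all ellipsoids have $p=d+1$, $2d$ and $d(d+3)/2$, respectively. Below, $Z$ is a standard normal variable.

**Theorem 3.3.** *Let $\mathcal C=\mathcal E(\mathcal M)$ with $I\in\mathcal M$. Let $g$ be a strictly decreasing function of $|x|$, scaled so that $|X|$ has median $1$. Fix $a,\beta>0$, and suppose that the following hold for all large $n$, with some $\sigma=\sigma_n\in[1/d,1/2]$ and $\kappa=\sigma d$:*

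1. *On $[-1,1]$, the density $\pi$ of $(|X|-1)/\sigma$ is continuously differentiable, with $a\le\pi\le1/a$ and $|\pi'|\le1/a$.*
2. *$p^4\ge\beta^6n\kappa^2$ and $n\ge\beta^2\kappa^2$.*

*Then, with $c_a>0$ depending only on $a$,*

$$\liminf_nP\{\sqrt n\,T_n>x\}\ge P\{Z^++c_a\beta>x\}\qquad\text{for all }x.\tag{2}$$

The right side of (2) exceeds $2e^{-x^2/2}\ge P\{2\|B\|>x\}$ for large $x$. Hence (1) fails, and the test based on it is asymptotically anticonservative at all sufficiently small nominal levels.

For normal hypotheses the upper and lower bounds can be made to meet, with no restriction on the growth of $d$.

**Theorem 3.4.** *Let $F=G=\mathcal N(\mu,\Sigma)$ on $\mathbf R^d$, $d=d_n\ge2$. Let $\mathcal C=\mathcal E(\mathcal M)$ with $\Sigma^{-1}\in\mathcal M$, and put $\varepsilon_n=(p^4/(nd))^{1/6}$.*

(a) *For all $n\ge3$,*

$$\mathcal K_n\le K\Big(\frac{(p+\log n)^4}{nd}\Big)^{1/6}.$$

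(b) *If $\liminf\varepsilon_n>\beta>0$, then (2) holds with an absolute constant in place of $c_a$. In particular, if $\varepsilon_n\to\infty$, then $\sqrt n\,T_n\to\infty$ in probability.*

(c) *The limit (1) holds if and only if $p^4/(nd)\to0$.*

The exact range is thus $d^3=o(n)$ for balls and axis-parallel ellipsoids, and $d^7=o(n)$ for all ellipsoids. Although the limit does not depend on $G$, its range of validity does.

**Corollary 3.5.** *Let $G$ be a multivariate $t$ distribution with fixed degrees of freedom, and let $\mathcal C$ consist of all ellipsoids. Then (1) holds if $d^6\log^4n=o(n)$. It fails if $\liminf d^6/n>0$ and $d^2\le n$.*

## 4. A predictive modification of $T_n$

The failure above arises because each observation helps to choose the sets in which it is counted. We remove this effect by ranking each observation with the MV-sets of its predecessors. The device is the sequential probability transform of Rosenblatt (1952) and Dawid (1984). Reduction to a univariate test through a fitted score also appears in Friedman (2004). What is new in this section is the limit theorem under consistency alone.

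Let

$$\ell(x)=\int_0^11\{x\notin\Gamma(\alpha)\}\,d\alpha,$$

which is uniformly distributed under $G$. Let $C_m(\alpha)$ be computed from $X_1,\dots,X_m$ and depend on $\alpha$ only through $\lceil m\alpha\rceil$. Put $\psi_0=\ell$ and

$$\psi_m(x)=\int_0^11\{x\notin C_m(\alpha)\}\,d\alpha+\frac{\ell(x)}{2m},\qquad H_m(z)=G\{\psi_m\le z\}.$$

The integral takes finitely many values and the last term breaks ties, so $H_m$ is continuous. Define $U_i=H_{i-1}(\psi_{i-1}(X_i))$ and

$$\tilde u_n(\alpha)=\frac1n\sum_{i=1}^n1\{U_i\le\alpha\}-\alpha,\qquad\tilde T_n=\sup_\alpha\big[|u_n(\alpha)|+|\tilde u_n(\alpha)|\big].$$

**Theorem 4.1.** (a) *If $F=G$, the $U_i$ are independent and uniform on $[0,1]$. Hence $\sup|\tilde u_n|$ has exactly the Kolmogorov–Smirnov distribution, and $P\{\tilde T_n>2x\}\le2P\{S_n>x\}$ for every $n$.*

(b) *If $F=G$ and*

$$\frac1n\sum_{m=1}^{n-1}E\int_0^1d_G(C_m(\alpha),\Gamma(\alpha))\,d\alpha\to0,\tag{3}$$

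*then $\sqrt n(\tilde T_n-2S_n)\to0$ in probability, and $\sqrt n\,\tilde T_n\to2\|B\|$ in distribution. Condition (3) holds in each of the following cases:*

- *$G$ and $\mathcal C$ are fixed and (i) holds;*
- *(L) holds with $\liminf\kappa>0$, and $\sup_{\mathcal C}|F_n-G|\to0$ in probability.*

(c) *Let $F$, $G$ and $\mathcal C$ be fixed. Suppose that $F$ also satisfies (A), with MV-sets $\Gamma_F(\alpha)$, and that*

$$\int_0^1d_{F+G}(C_m(\alpha),\Gamma_F(\alpha))\,d\alpha\to0\quad\text{in probability}.$$

*If $F$ and $G$ differ on some $\Gamma(\alpha)$ or $\Gamma_F(\alpha)$, $0<\alpha<1$, then $P\{\tilde T_n>b\}\to1$ for some $b>0$.*

So condition (ii) can be deleted for $\tilde T_n$. When (i) and (ii) both hold, $\tilde T_n$ and $T_n$ differ by $o_P(n^{-1/2})$ under the hypothesis.

In the setting of Theorem 3.4, (L) holds with $\kappa\ge c\sqrt d$, and the VC bound gives $E\sup_{\mathcal C}|F_n-G|\le K(p/n)^{1/2}$. The limit of $\tilde T_n$ therefore holds for $p=o(n)$, that is, for $d=o(n)$ with balls and $d^2=o(n)$ with all ellipsoids. It also holds for a normal hypothesis and all closed convex sets in any fixed dimension, since these form a Glivenko–Cantelli class [Eddy and Hartigan (1977)].

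## 5. Discussion

*The critical case.* When $p^4/(nd)$ has a finite positive limit, Theorem 3.4 shows that (1) fails, but it does not identify the limit law. Below the threshold we do not claim that the bounds on $\mathcal K_n$ have optimal order.

*Other hypotheses.* For $t$ distributions a logarithmic gap remains. Composite hypotheses are not treated.

*The cost of the modification.* The statistic $\tilde T_n$ depends on the order of the observations, and it requires MV-sets for all initial segments of the sample.

## 6. Proofs

We use five standard facts; see van der Vaart and Wellner (1996) and Boucheron, Lugosi and Massart (2013) for background.

**(F1)** Apart from its values at jump points, $\sqrt n\,u_n$ is the uniform empirical process of the $\ell(X_i)$. Thus $\sqrt n\,\omega_n(h_n)\to0$ in probability whenever $h_n\to0$ in probability. By Komlós, Major and Tusnády (1975), the distribution functions of $\sqrt nS_n$ and $\|B\|$ differ by at most $Kn^{-1/2}\log n$. The variable $\|B\|$ has a bounded density.

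**(F2)** Let $\mathcal C$ have VC dimension at most $V$, and put $\eta=V\log n/n$. With probability at least $1-1/n$, all $C,C'\in\mathcal C\cup\{\emptyset,\mathcal X\}$ satisfy

$$|(F_n-G)(C)-(F_n-G)(C')|\le K\big(\sqrt{\eta\,d_G(C,C')}+\eta\big).$$

This is the relative deviation inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1], applied to the sets $C\setminus C'$ together with Sauer's lemma. For the chain $\{\Gamma(t)\}$ one may take $V=1$.

**(F3)** Let $W=\max_f(F_nf+c_f)$, where $f$ ranges over a nonrandom class of $\{-1,0,1\}$-valued functions and the $c_f$ are constants. Then

$$n\operatorname{Var}W\le2E\sup_fF_n|f|+2\sup_fG|f|.$$

Indeed, replacing $X_i$ by an independent copy $X_i'$ lowers $W$ by at most $(\hat f(X_i)-\hat f(X_i'))/n$, where $\hat f$ is a maximizer. Now apply the Efron–Stein inequality.

**(F4)** Let $v$ be uniform on the unit sphere, and let $\xi=b'v+v'Av$ with $A$ symmetric and traceless. Then $E\xi=0$,

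$$E\xi^2=\frac{|b|^2}d+\frac{2|A|_F^2}{d(d+2)},\qquad E\xi^4\le K(E\xi^2)^2,$$

where $|\cdot|_F$ is the Frobenius norm. The fourth-moment bound follows, for each homogeneous part, from its Gaussian counterpart and the independence of radius and direction. Hölder's inequality and the Paley–Zygmund inequality for $\xi^\pm$ then give

$$E|\xi|\ge c(E\xi^2)^{1/2},\qquad P\{\pm\xi\ge c(E\xi^2)^{1/2}\}\ge c.$$

**(F5)** The class $\mathcal E(\mathcal M)$ has VC dimension at most $p+1$, since its members are nonnegativity sets of functions in a vector space of that dimension.

**Proof of Lemma 2.1.** If $t=\tau(C)$ is $0$ or $1$, then $D=\rho$. Let $0<t<1$. For $t<t'<1$ we have

$$\nu(C)\le\nu(\Gamma(t'))\le\nu(C^*)+(t'-t)/\lambda_{t'}.$$

Letting $t'\downarrow t$ gives $\nu(C)\le\nu(C^*)$. Therefore

$$G(C\setminus C^*)\le\lambda_t\nu(C\setminus C^*)\le\lambda_t\nu(C^*\setminus C).$$

Also $G(C^*\setminus C)\ge\rho/2$, because $D\ge0$. For $0<s\le1$ it follows that

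$$D\ge\int_{C^*\setminus C}(1-\lambda_t/g)\,dG\ge(1-e^{-s})(\rho/2-s/\kappa_t).$$

If $\rho>0$, take $s=\min(1,\kappa_t\rho/4)$ and use $1-e^{-s}\ge s/2$. Under (L), $\kappa_t=\kappa$ is admissible. $\square$

**Proof of Lemma 2.2.** (a) Let $C=C_n(\alpha)$ and $t=\tau(C)$. If $t>2/n$, the definition of $C_n(\alpha)$ forces $F_n(\Gamma(t-2/n))<\alpha$. If $t\le2/n$, then $F_n(C^*)\le j_n$. In both cases $F_n(C^*)\le\alpha+j_n$, and so

$$R(C)-D(C)\ge-j_n,\qquad t\le\alpha+S_n+j_n.\tag{4}$$

Combining this with $R-sD\le W$ gives $D\le w$ and $|R|\le w$. Next,

$$t\ge G(C)=F_n(C)-u_n(t)-R(C)\ge\alpha-S_n-w.$$

Finally, $(F_n-G)(C)=u_n(t)+R(C)$ differs from $u_n(\alpha)$ by at most $w+\omega_n(S_n+w)$.

(b) Let $t=\tau(C)$ and $\alpha=F_n(C^*)+r$. Then $\alpha\le F_n(C)$, so $G(C_n(\alpha))\le\tau(C_n(\alpha))\le t+1/n$. Hence

$$(F_n-G)(C_n(\alpha))\ge u_n(t)+r-1/n.$$

Since $|\alpha-t|\le S_n+r$, also $|u_n(\alpha)|\ge|u_n(t)|-\omega_n(S_n+r)$. Add the two bounds. $\square$

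**Proof of Theorem 3.1.** (a) The conclusion follows from Lemma 2.2(a) and (F1).

Now assume (i) and (ii). By (i), $\tau(C_n(\alpha))\ge G(C_n(\alpha))\ge\alpha-o_P(1)$ uniformly in $\alpha$. With (4) this gives $\sup_\alpha|\tau(C_n(\alpha))-\alpha|=o_P(1)$, and hence $\sup_\alpha\rho(C_n(\alpha))=o_P(1)$. Choose $\delta_n\to0$ slowly. Then (ii) yields $\sqrt n\,W_n(0,\delta_n)=o_P(1)$.

(b) The variable $W=W_n(1,\delta_n)$ is the maximum of $F_n(1_C-1_{C^*})$ over the sets with $\rho(C)\le\delta_n$. By (F3) and the assumption, $n\operatorname{Var}W\to0$.

Suppose that $\sqrt n\,EW\ge2r>0$ along a subsequence. Lemma 2.2(b) then gives $\sqrt n\,T_n\ge r-o_P(1)$ along it. This contradicts (1), because $P\{2\|B\|<r/2\}>0$. Hence $\sqrt n\,EW\to0$, which suffices since $W\ge0$. $\square$

**Proof of Theorem 3.2.** By (F2) for the chain, with probability at least $1-1/n$,

$$\omega_n(h)\le K\{(h\log n/n)^{1/2}+\log n/n\}\qquad\text{for all }h.$$

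In particular $S_n\le K(\log n/n)^{1/2}$ and $j_n\le K\log n/n$. Suppose that $W_n(1/2,1)\le b$ with probability at least $1-K/n$, for a constant $b$. Lemma 2.2(a) then gives

$$|T_n-2S_n|\le K\{b+(\log n/n)^{3/4}\}$$

with probability at least $1-K/n$. By (F1),

$$\mathcal K_n\le K\{\sqrt n\,b+n^{-1/4}(\log n)^{3/4}\}.\tag{5}$$

On the event in (F2), Lemma 2.1 yields, for every $C$,

$$R-D/2\le K(\sqrt{\eta\rho}+\eta)-\tfrac1{64}\min(\rho,\kappa\rho^2)\le K(\eta^{2/3}\kappa^{-1/3}+\eta).\tag{6}$$

Insert this bound in (5). $\square$

The lower bound needs a one-sided form of the Sudakov-type minoration of Talagrand (1993). We include a short proof by soft maxima; see Chu and Raginsky (2025) for related arguments in the Gaussian case.

**Lemma 6.1.** *Let $N\ge4$. Suppose that $f_1,\dots,f_N$ satisfy $Gf_j=0$, $|f_j|\le2$, and $G(f_j-f_l)^2\ge\delta>0$ for $j\ne l$. Then*

$$E\max_jF_nf_j\ge c\min\{(\delta\log N/n)^{1/2},\delta\}.$$

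**Proof.** Put $s_{jk}=\sum_{i\le k}f_j(X_i)$ and $m=E\max_js_{jn}$. For $0<b\le1$ define

$$\Lambda_k=\log\Big(\frac1N\sum_je^{bs_{jk}}\Big),\qquad w_{jk}=\frac{e^{bs_{jk}}}{\sum_le^{bs_{lk}}}.$$

Use $e^y\ge1+y+y^2/6$ on $[-4,4]$, and $\log(1+z)\ge cz$ for $0\le z\le3$. With the functions evaluated at $X_{k+1}$,

$$\Lambda_{k+1}-\Lambda_k\ge b\sum_jw_{jk}f_j+cb^2\sum_{j,l}w_{jk}w_{lk}(f_j-f_l)^2.$$

Taking expectations,

$$E(\Lambda_{k+1}-\Lambda_k)\ge cb^2\delta\,E(1-\max_jw_{jk}).$$

Let $\bar s_k=N^{-1}\sum_js_{jk}$. By Jensen's inequality,

$$\max_jw_{jk}\le N^{-1}\exp\{b(\max_js_{jk}-\bar s_k)\}.$$

The variable $\max_js_{jk}-\bar s_k$ is nonnegative. Its mean is at most $m$, because $\max_js_{jk}$ is a submartingale. Markov's inequality gives

$$P\{\max_jw_{jk}>1/2\}\le2bm/\log N.$$

So either $m\ge\log N/(4b)$, or $E(1-\max_jw_{jk})\ge1/4$ for every $k<n$. In the second case $bm\ge E\Lambda_n\ge cb^2n\delta$. Take $b=\min\{1,(\log N/(n\delta))^{1/2}\}$. $\square$

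**Proof of Theorem 3.3.** In this proof constants may depend on $a$, but not on $\beta$ or on the number $\gamma\in(0,1/3]$ chosen at the end. Put

$$\theta=\gamma\Big(\frac\beta{\kappa\sqrt n}\Big)^{1/2},\qquad q=\lfloor\gamma\beta^{3/2}n^{1/4}\kappa^{1/2}\rfloor.$$

Since $\kappa\ge1$, we have $\theta\to0$ and $q\to\infty$. The assumptions also give

$$q\le p/3,\quad q\le n\theta,\quad\kappa\theta\le\tfrac13,\quad\kappa\theta^2=\frac{\gamma^2\beta}{\sqrt n},\quad\Big(\frac{\theta q}n\Big)^{1/2}\sim\frac{\gamma\beta}{\sqrt n}.\tag{7}$$

*Construction.* Consider the linear forms $2b'x$ and the quadratic forms $x'Ax$ with $A\in\mathcal M$ traceless. One of these two spaces has dimension at least $(p-1)/2\ge q$. Let $k\in\{1,2\}$ be its degree.

By the volume bound for packings, this space contains $h_1,\dots,h_N$, with $N=2^q$, such that the variables $\xi_j=h_j(v)/\sigma$ satisfy

$$E\xi_j^2\le\theta^2,\qquad E(\xi_j-\xi_l)^2\ge\theta^2/4\quad(j\ne l).$$

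Here $v=X/|X|$. Set $C^j=\{x:|x|^2\le1+h_j(x)\}$.

*Volumes.* If $k=1$, then $C^j$ is a ball of radius $(1+|b|^2)^{1/2}$, and $|b|^2\le d\sigma^2\theta^2/4$ by (F4).

If $k=2$, then $|A|_F\le\kappa\theta\le1/3$, so $C^j\in\mathcal C$. Its volume is that of a ball of radius

$$\det(I-A)^{-1/(2d)}\le\exp\{|A|_F^2/(2d)\}.$$

Here we used $\operatorname{tr}A=0$ and $-\log(1-z)\le z+z^2$ for $|z|\le1/2$.

In both cases the radius is at most $1+\sigma\kappa\theta^2$. Hence $\tau(C^j)\le1/2+K\kappa\theta^2$.

*Probabilities.* The variable $Y=(|X|^2-1)/(\sigma|X|^k)$ is independent of $v$, and $X\in C^j$ exactly when $Y\le\xi_j$. The function $(r^2-1)/r^k$ is increasing. On $[1/2,3/2]$ its derivative lies in $[1/2,16]$ and its second derivative is bounded.

The distribution function $H$ of $Y$ therefore satisfies $H(0)=1/2$, and $c\le H'\le K$ and $|H''|\le K$ on $[-1/2,1/2]$. Consequently

$$|H(y)-\tfrac12-H'(0)y|\le Ky^2\qquad\text{for all real }y.$$

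Condition on $v$ and use (F4). For large $n$ and $j\ne l$,

$$|G(C^j)-\tfrac12|\le K\theta^2,\qquad d_G(C^j,\Gamma(\tfrac12))\le K\theta,$$

$$d_G(C^j,C^l)=E|H(\xi_j)-H(\xi_l)|\ge c\theta.$$

In particular, $D(C^j)$ and $|\tau(C^j)-1/2|$ are at most $K\kappa\theta^2$. Also $\operatorname{Var}_G(1_{C^j}-1_{C^l})\ge c\theta$.

*The empirical gain.* Let

$$M_n=\max_j(F_n-G)(1_{C^j}-1_{\Gamma(1/2)}).$$

Lemma 6.1 and (7) give $\sqrt n\,EM_n\ge c\gamma\beta$ for large $n$. By (F3) and Hoeffding's maximal inequality,

$$n\operatorname{Var}M_n\le K\theta+K(q/n)^{1/2}\to0.$$

For a maximizing set $C$ we have $R(C)=M_n+u_n(1/2)-u_n(\tau(C))$. By (F1) and (7),

$$\sqrt n\,(R(C)-D(C))\ge(c\gamma-K\gamma^2)\beta-o_P(1).$$

Fix $\gamma$ so small that $2c_a:=c\gamma-K\gamma^2$ is positive. Lemma 2.2(b), with $r=c_a\beta/\sqrt n$, gives

$$\sqrt n\,T_n\ge2\sqrt n\,u_n(1/2)^++c_a\beta-o_P(1).$$

Since $2\sqrt n\,u_n(1/2)\to Z$ in distribution, (2) follows. $\square$

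For Theorem 3.4, affine invariance lets us assume $G=\mathcal N(0,I)$ and $I\in\mathcal M$. Normalizing $\operatorname{tr}M=d$, we can write every member of $\mathcal C$ as

$$E_h=\{x:|x|^2\le h(x)\},\qquad h=h_0+h_1+h_2.$$

Here $h_0$ is constant, $h_1$ is linear, and $h_2(x)=x'Ax$ with $A\in\mathcal M$ traceless and $I-A$ positive definite. These polynomials lie in a space of dimension $p$. The three parts are orthogonal in $L^2(G)$, whose norm we denote by $\|\cdot\|_2$. The level sets are the sets $E_y$ with constant $y>0$.

Let $\chi$ be the $\chi^2_d$ density. We have $\chi\le K/\sqrt d$ and $(\log\chi)'(y)=(d/2-1)/y-1/2$. Hence

$$(\log\chi)'\ge-\tfrac12\ \text{ on }(0,\infty),\qquad(\log\chi)'\le\tfrac32\ \text{ on }[d/4,\infty),\qquad\chi\le Ke^{-cd}\ \text{ on }(0,d/2].\tag{8}$$

For the last bound, note that $(\log\chi)'\ge1/12$ on $(0,3d/4]$ when $d\ge16$.

**Lemma 6.2.** *Let $h,h'$ be polynomials of the above form.*

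(a) *If $y\ge d/2$, then $d_G(E_h,E_y)\ge c\chi(y)\min(1,\|h-y\|_2)$.*

(b) *If $h_0,h_0'\ge d/4$, then $d_G(E_h,E_{h'})\le K\|h-h'\|_2/\sqrt d$.*

**Proof.** (a) On the sphere $|x|^2=s$, with $s\ge d/4$, the function $h-h_0$ has mean zero and variance

$$\frac sd\|h_1\|_2^2+\frac{s^2}{d(d+2)}\|h_2\|_2^2\ge c\|h-h_0\|_2^2.$$

Suppose $h_0\ge y$. By (F4), $h\ge y+c\|h-y\|_2$ on a fraction at least $c$ of this sphere. If $y<s<y+\min(1/2,c\|h-y\|_2)$, these points belong to $E_h\setminus E_y$. Integrate over $s$, using (8).

If $h_0<y$, use the lower tail in (F4) and the corresponding interval to the left of $y$. This interval lies in $[d/4,\infty)$, and the points obtained belong to $E_y\setminus E_h$.

(b) Put $f=h'-h$ and $h^z=h+zf$ for $0\le z\le1$. Fix a unit vector $v$. The ray through $v$ meets $E_{h^z}$ in a segment $[0,r_z]$, where $r_z$ is the positive root of

$$(1-h_2^z(v))r^2-h_1^z(v)r-h_0^z=0.$$

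At this root, the derivative of the left side in $r$ equals

$$\frac{(1-h_2^z(v))r_z^2+h_0^z}{r_z}\ge\frac d{4r_z}.$$

Thus $|\partial_zr_z|\le4r_z|f(r_zv)|/d$.

Let $w$ be the density of $|X|$, so that $(rw(r))'=(d-r^2)w(r)$. Given the direction $v$, the probability of $E_h\Delta E_{h'}$ is at most

$$\int_0^1w(r_z)|\partial_zr_z|\,dz\le\frac4d\sup_r|rw(r)f(rv)|\le\frac4d\int_0^\infty\big|(d-r^2)f+f_1+2f_2\big|(rv)\,w(r)\,dr.$$

Average over $v$. By the Cauchy–Schwarz inequality, the result is at most $(4/d)(\sqrt{2d}+2)\|f\|_2$. $\square$

**Proof of Theorem 3.4.** (a) We may assume $p\le n^{1/3}$. Otherwise, since $p\ge d$, the asserted bound is trivial. Put $\eta=p\log n/n$. We show that, with probability at least $1-K/n$,

$$W_n(1/2,1)\le K\Big\{\Big(\frac{p+\log n}n\Big)^{2/3}d^{-1/6}+\eta\Big\}.\tag{9}$$

This suffices by (5). Indeed, for $d\le p\le n^{1/3}$, both $\sqrt n\,\eta$ and $n^{-1/4}(\log n)^{3/4}$ are at most $K(p^3/n)^{1/6}\le K\varepsilon_n$.

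Work on the event in (F2), using (F5). Every $C\in\mathcal C$ has $C^*=E_y$ for some $y>0$. By (8),

$$G\{y-2s<|x|^2\le y\}\le2es\chi(y)\qquad(0<s\le1).$$

Lemma 2.1 and the calculation (6) therefore give

$$D\ge c\min\{\rho,\rho^2/\chi(y)\},\qquad R-D/2\le K\{\eta^{2/3}\chi(y)^{1/3}+\eta\}.\tag{10}$$

*Extreme levels.* Let

$$\mathcal Y=\{y\ge d/2:\chi(y)\ge1/(n\sqrt d)\}.$$

For $y\notin\mathcal Y$, the second bound in (10) is already of the order in (9). This is immediate if $\chi(y)<1/(n\sqrt d)$. If $y<d/2$, use (8) and $p\le2d^2$, which give $p^{2/3}\chi(y)^{1/3}\le Kd^{-1/6}$.

*Chaining at the remaining levels.* The set $\mathcal Y$ is an interval of length at most $n\sqrt d\le n^2$. Choose a $1/n$-net $\mathcal Y'\subset\mathcal Y$ with at most $Kn^3$ points.

Fix $y\in\mathcal Y'$ and $\delta=2^k\eta\le c_1\chi(y)$, where $k\ge0$ is an integer and $c_1$ is a small constant. Let

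$$\mathcal B=\{C\in\mathcal C:d_G(C,E_y)\le\delta\}.$$

By Lemma 6.2(a), every $E_h\in\mathcal B$ has $\|h-y\|_2\le K\delta/\chi(y)\le1/2$, and hence $h_0\ge d/4$. Put $\delta_j=2^{-j}\delta$. By Lemma 6.2(b) and the volume bound in dimension $p$, the class $\mathcal B$ contains a $\delta_j$-net with at most $(2^jQ_y)^p$ elements. Here

$$Q_y=\frac K{\chi(y)\sqrt d},$$

with $K$ large enough that $e\le Q_y\le Kn$.

Take $\{E_y\}$ as the net of order $0$. For $1\le j\le k$, link each element of the $j$th net to an element of the preceding net at distance at most $2\delta_j$. Put

$$L_j=p\log(2^jQ_y)+6\log n.$$

Since $2^k\le Kn$, we have $L_j\le Kn\eta\le Kn\delta_j$. By Bernstein's inequality, the increments of $F_n-G$ along all links of order $j$ are at most $K(\delta_jL_j/n)^{1/2}$ in absolute value, except with probability $2n^{-6}$. The exceptional probabilities, summed over $y$, $k$ and $j$, total at most $K/n$.

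The step from $C\in\mathcal B$ to the $k$th net has length at most $\eta$, so it contributes at most $K\eta$ by (F2). Summing over $j$ gives

$$\sup_{C\in\mathcal B}|(F_n-G)(C)-(F_n-G)(E_y)|\le K\{(\delta L(y)/n)^{1/2}+\eta\},\tag{11}$$

where $L(y)=p\log Q_y+\log n$.

Now let $C^*=E_y$ with $y\in\mathcal Y$, and let $c_2$ be a small constant. There are three cases.

- If $\rho\le\eta$, then $R\le K\eta$ by (F2).
- If $\rho>c_2\chi(y)$, then $D\ge c\rho$ by (10), so (F2) gives $R-D/2\le K\eta$.
- If $\eta<\rho\le c_2\chi(y)$, choose $y'\in\mathcal Y'$ with $|y-y'|\le1/n$.

In the third case, $\chi(y')$ and $\chi(y)$ are comparable by (8), and $d_G(E_y,E_{y'})\le K/n$. For $c_2$ small enough, (11) applies at $y'$ with some $\delta\le K\rho$. Passing from $E_{y'}$ to $E_y$ costs at most $K\eta$. Together with (10), this gives

$$R-D/2\le K\{(\rho L(y)/n)^{1/2}+\eta\}-c\rho^2/\chi(y)\le K\{(L(y)/n)^{2/3}\chi(y)^{1/3}+\eta\}.$$

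Finally, $\chi(y)^{1/3}=KQ_y^{-1/3}d^{-1/6}$, and $(\log Q)^{2/3}Q^{-1/3}$ is bounded for $Q\ge e$. This proves (9).

(b) We have $d\to\infty$, because $p\le2d^2$. By passing to subsequences, it suffices to treat the two cases $d\le n^{3/4}$ and $d>n^{3/4}$.

*The case $d\le n^{3/4}$.* Rescale by the median $m_d=\sqrt d+O(1)$ of $|X|$, and apply Theorem 3.3 with $\sigma=d^{-1/2}$ and $\kappa=\sqrt d$. Its second assumption holds for large $n$.

For the first, the logarithmic derivative $(d-1)/r-r$ of the radial density is bounded when $|r-\sqrt d|\le K$. Moreover, $|X|-m_d$ converges in distribution to $\mathcal N(0,1/2)$. These two facts give the required bounds on $\pi$ and $\pi'$, with an absolute constant $a$.

*The case $d>n^{3/4}$.* We show that $\sqrt n\,T_n\to\infty$ in probability. Fix any $z>0$, write $\Gamma(1/2)=E_y$, and put

$$J=\{i:X_i\in\Gamma(1/2+z/\sqrt n)\setminus E_y\}.$$

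Then $|J|=(z+o_P(1))\sqrt n$. Since $\chi\ge c/\sqrt d$ on $[y,y+\sqrt d]$, every $i\in J$ has

$$y<|X_i|^2\le y+Kz(d/n)^{1/2}.$$

With $v_i=X_i/|X_i|$ and $\zeta=K_1z/\sqrt n$, define

$$b=\zeta\sum_{i\in J}v_i,\qquad C=\{x:|x|^2\le y+2b'x\}\in\mathcal C.$$

If the constant $K_1$ is large enough, then $X_i\in C$ for every $i\in J$ with $b'v_i\ge\zeta/2$. Given the radii, Chebyshev's inequality shows that this condition fails for a particular $i\in J$ with probability at most $4|J|/d=o_P(1)$. Hence

$$F_n(C\setminus E_y)\ge(z-o_P(1))/\sqrt n.$$

Next, $E|b|^2=\zeta^2E|J|=O(n^{-1/2})$. Lemma 6.2(b) gives $d_G(C,E_y)=O_P(n^{-5/8})$. Condition on the observations outside $E_y$ and on their indices. This fixes $C$, and the remaining observations are i.i.d. from $G(\cdot\mid E_y)$. Therefore $F_n(E_y\setminus C)=o_P(n^{-1/2})$.

The ball $C$ has squared radius $y+|b|^2$, so

$$0\le\tau(C)-\tfrac12\le K|b|^2/\sqrt d=o_P(n^{-1/2}).$$

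By (F1), $F_n(C^*)=F_n(E_y)+o_P(n^{-1/2})$. Altogether,

$$\sqrt n\,(F_n(C)-F_n(C^*))\ge z-o_P(1).$$

Lemma 2.2(b) yields $\sqrt n\,T_n\ge z/2-o_P(1)$, and $z$ was arbitrary.

(c) Sufficiency follows from (a). If $\varepsilon_n\not\to0$, apply (b) along a subsequence and use the observation after Theorem 3.3. $\square$

**Proof of Corollary 3.5.** Let $k$ be the degrees of freedom; constants may now depend on $k$. By affine invariance we take the standard $t$ distribution. Then

$$\log g(X)=\text{const}+\tfrac12(d+k)\log Y,\qquad Y\sim\operatorname{Beta}(k/2,d/2).$$

The density of $\log Y$ at $\log y$ is at most $Kd^{k/2}y^{k/2}(1-y)^{d/2-1}\le K$. Hence (L) holds with $\kappa\ge cd$, and Theorem 3.2 gives the first assertion.

For the second, $d\to\infty$ and $|X|/\sqrt d\to(k/\chi^2_k)^{1/2}$ in distribution. In particular, the median $m_d$ of $|X|$ is of order $\sqrt d$. The density of $|X|/m_d$ has logarithmic derivative

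$$\frac1r\Big\{-1-k+\frac{d+k}{1+m_d^2r^2/k}\Big\}.$$

This is bounded on $[1/2,3/2]$, and that interval has probability bounded away from zero. Theorem 3.3 therefore applies with $\sigma=1/2$ and a sufficiently small $\beta$. $\square$

**Proof of Theorem 4.1.** (a) Given $X_1,\dots,X_{i-1}$, the variable $U_i$ is uniform, because $H_{i-1}$ is continuous. This gives independence. The inequality follows from $\tilde T_n\le S_n+\sup|\tilde u_n|$.

(b) For $m\ge1$,

$$G|\psi_m-\ell|\le\int_0^1d_G(C_m(\alpha),\Gamma(\alpha))\,d\alpha+\frac1{2m}.$$

Under $G$, both $H_m(\psi_m)$ and $\ell$ are uniform, and the former is monotonically coupled with $\psi_m$. The monotone coupling minimizes the $L^1$ distance, so $G|H_m(\psi_m)-\psi_m|\le G|\ell-\psi_m|$. Hence

$$e_i:=E|U_i-\ell(X_i)|\le2E\,G|\psi_{i-1}-\ell|,$$

and (3) gives $n^{-1}\sum_ie_i\to0$.

For fixed $\alpha$, the variables $1\{U_i\le\alpha\}-1\{\ell(X_i)\le\alpha\}$ are martingale differences. For every $h>0$, the $i$th one has second moment at most

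$$P\{|\ell(X_i)-\alpha|\le h\}+P\{|U_i-\ell(X_i)|>h\}\le2h+e_i/h.$$

It follows that $nE(\tilde u_n(\alpha)-u_n(\alpha))^2\to0$. By (a), $\sqrt n\,\tilde u_n$ and $\sqrt n\,u_n$ are both uniform empirical processes, and hence both are asymptotically equicontinuous. Their difference therefore tends to zero uniformly in probability. This proves the limit assertions.

For a fixed model, (i) implies (3) by bounded convergence and averaging.

In the second case put $\Delta_m=\sup_{\mathcal C}|F_m-G|$. Jensen's inequality gives $mE\Delta_m\le nE\Delta_n$ for $m\le n$. So, for each $\epsilon>0$, $E\Delta_m\to0$ uniformly over $\epsilon n\le m\le n$. Apply Lemma 2.2(a) at sample size $m$, with $s=0$ and $W=2\Delta_m$. Then $w\le4\Delta_m+2/m$, and Lemma 2.1 gives

$$\sup_\alpha d_G(C_m(\alpha),\Gamma(\alpha))\le33w+(32w/\kappa)^{1/2}+\Delta_m.$$

The terms with $m<\epsilon n$ contribute at most $\epsilon$ to (3), so (3) follows.

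(c) If $F$ and $G$ differ on some $\Gamma(\alpha)$, the law of large numbers for $u_n(\alpha)$ suffices. Otherwise define

$$\ell_F(x)=\int_0^11\{x\notin\Gamma_F(\alpha)\}\,d\alpha,\qquad H(z)=G\{\ell_F\le z\}.$$

At continuity points $z\in(0,1)$ of $H$ we have $H(z)=G(\Gamma_F(z))$. By assumption and monotonicity, some such point has $H(z)\ne z$.

Since $\psi_m\to\ell_F$ in $L^1(F+G)$ in probability, and $\ell_F$ is uniform under $F$,

$$H_m(z)\to H(z),\qquad F\{\psi_m\le z\}\to z\qquad\text{in probability}.$$

Fix $\alpha$ strictly between $H(z)$ and $z$.

If $H(z)<\alpha<z$, then $\{\psi_m\le z\}\subset\{H_m(\psi_m)\le\alpha\}$ with probability tending to one. Thus

$$P\{U_{m+1}\le\alpha\mid X_1,\dots,X_m\}\ge z-o_P(1).$$

If $z<\alpha<H(z)$, the inclusion is reversed, and this conditional probability is at most $z+o_P(1)$.

In either case, the weak law for bounded martingale differences gives $|\tilde u_n(\alpha)|\ge|z-\alpha|-o_P(1)$. $\square$
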